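# How many sensors are needed to observe a cooperative network with directed higher-order interactions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $O(\log N)$ in the coupling strength, how many sensors are needed to estimate the state of $N$ identical nonlinear systems coupled on a directed hypergraph, with a prescribed gain from disturbances to error. We assume bounded trajectories, Lipschitz node dynamics, and a prescribed gain below the time scale of an isolated node. The hyperdiffusive coupling function is smooth and componentwise, with slope between two positive constants. The hypergraph must be cooperative, which holds in particular when every hyperedge has a single head. The answer is the largest number of disjoint *chambers*, a finite-time counterpart of the root components of a graph. The lower bound applies to every estimator and to arbitrary linear sensors. The upper bound is attained by a constant-gain Luenberger observer that reads the states of selected nodes and converges exponentially on the whole region of interest. For symmetric networks, this bounds the number of sensors by a count of small Laplacian eigenvalues. We show that this spectral bound fails without cooperativity, already for hyperedges with two heads.

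## I. Introduction

Monitoring a large network of dynamical systems requires two decisions: where to place the sensors, and how to turn their readings into estimates for the other nodes. Sensors are costly, so one would like to know how few are enough, and whether a simple estimator can do as well as an elaborate one.

Qualitative observability can be studied by graphical and transversality methods [1], [2]. However, an observable network may amplify small errors so much that reconstruction is useless [3], [4]. Sensors are therefore often selected by numerical optimization [3].

For directed higher-order interactions of the hyperdiffusive type [5], Rizzello, Salzano, Boccaletti and De Lellis [6] proposed a Luenberger observer and proved sufficient conditions for its local convergence. Their algorithm starts from the root strongly connected components and adds sensors heuristically until these conditions hold on a sample of trajectories. It gives no bound on the number of sensors, and convergence from large initial errors is left open.

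This paper settles both issues for cooperative hypergraphs, up to a logarithm and under assumptions A1–A3 of Section III. Trace the influence on a node backwards by a random walk. Call a set a *$\tau$-chamber* if, from some starting node, the walk spends on average at least three quarters of $[0,\tau]$ in it. Let $\nu(\tau)$ be the largest number of disjoint $\tau$-chambers. For error gains $\gamma\le 1/(2\rho)$, where $\rho$ bounds the rate of the node dynamics, we prove

$$\nu(9\gamma)\ \le\ k_{\rm any}(\gamma)\ \le\ k_{\rm node}(\gamma)\ \le\ \nu\Big(\frac{\gamma}{C\log N}\Big).$$

Here $k_{\rm any}$ is the number of sensors needed by the best estimator using arbitrary linear measurements. The quantity $k_{\rm node}$ is the number of fully measured nodes needed by the observer of [6] with constant gains. The constant $C$ depends only on the coupling function, the state bound and the cooperativity margin. No symmetry, degree bound or spectral gap is required, and the nonlinearity of the coupling need not be small.

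Several earlier results are related. Determining nodes and nudging [7], [8] rely on interpolation inequalities in a Euclidean domain. Graph sampling theory [9] treats static band-limited signals on undirected graphs. For general static classes in the uniform norm, $2k$ point values are known to come within a factor $O(\sqrt k)$ of the best $k$-dimensional approximation [10]. For linear averaging dynamics over an infinite horizon, [11] characterizes the smallest coalition that can set the limiting opinion. We are not aware of an earlier two-sided bound like the one above, even for linear coupling on arbitrary digraphs.

Our proofs adapt three known ideas. These are the entropy method for harmonic functions of Avez, Kaimanovich–Vershik and Derriennic, in the quantitative form of [12]; exponential test functions and bounded-mean-oscillation estimates for changes of measure [13], [14]; and the dimension argument for lower bounds on widths [15].

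Sections II and III give the background and state the problem. Section IV proves convergence, and Section V selects the sensors. Section VI proves the lower bound and the main theorem. Section VII examines non-cooperative hypergraphs, Section VIII treats opinion dynamics, and Section IX concludes.

## II. Mathematical preliminaries

### A. Notation

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\|\cdot\|_1$, $\|\cdot\|_2$ for the $\ell^1$ and Euclidean norms. For a signal, $\|w\|_\infty=\sup_t\|w(t)\|$. Logarithms are natural.

### B. Directed hypergraphs and hyperdiffusive coupling

The node set is $\mathcal V=\{1,\dots,N\}$, with $N\ge2$. Each hyperedge $\epsilon$ has disjoint sets of tails and heads and a strength $\sigma_\epsilon>0$. It also has probability vectors $\alpha_\epsilon,\beta_\epsilon\in\mathbb R^N$, supported on its tails and heads respectively. The hyperedges with head $i$ form the set $\mathcal E^{\star,i}$. Given $g:\mathbb R\to\mathbb R$ and $z\in\mathbb R^N$, the hyperdiffusive coupling is

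$$G_i(z)=\sum_{\epsilon\in\mathcal E^{\star,i}}\sigma_\epsilon\, g(\ell_\epsilon(z)),\qquad \ell_\epsilon(z)=(\alpha_\epsilon-\beta_\epsilon)^{\rm T}z .$$

For $j\ne i$, put

$$q^+_{ij}=\sum_{\epsilon\in\mathcal E^{\star,i}}\sigma_\epsilon\alpha_{\epsilon j},\qquad q^-_{ij}=\sum_{\epsilon\in\mathcal E^{\star,i}}\sigma_\epsilon\beta_{\epsilon j},\qquad q_{ij}=q^+_{ij}-q^-_{ij}.$$

Let $Q$ have off-diagonal entries $q_{ij}$ and zero row sums. Then $-Q$ is the Laplacian of the associated signed graph [5]. We also set

$$\Gamma_i(z)=\sum_{j\ne i}q_{ij}(z_j-z_i)^2 .$$

### C. Markov chains and relative entropy

Let $J=[t_0,t_1]$, and let $Q'(t)$, $t\in J$, be a continuous family of Markov generators on $\mathcal V$. The *backward chain started at* $(i,t)$ is the process $X_s$, $0\le s\le t-t_0$, with $X_0=i$ and jump rates $q'_{jl}(t-s)$. For a function $h=(h_j(t))$, write

$$Y(h)=\int_0^{t-t_0}h_{X_s}(t-s)\,ds .$$

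We use three standard facts; see, e.g., [16, Appendix 1]. First, if $\dot u=Q'(t)u+b(t)$ with $b$ bounded, Dynkin's formula gives

$$u_i(t)=\mathbb E'\Big[u_{X_\xi}(t-\xi)+\int_0^\xi b_{X_s}(t-s)\,ds\Big]\tag{1}$$

for every stopping time $\xi\le t-t_0$.

Second, consider two chains with the same starting point, whose rates $q'$ and $q''$ are within constant factors of each other. The relative entropy of their path laws satisfies

$$D(\mathbb P'|\mathbb P'')\le \mathbb E'\,Y(\chi),\qquad \chi_j=\sum_{l\neq j}\frac{(q'_{jl}-q''_{jl})^2}{q''_{jl}},\tag{2}$$

with $0/0=0$. This follows from Girsanov's formula and $r\log r-r+1\le(r-1)^2$.

Third, for every event $A$,

$$\mathbb P'(A)\log\frac1{\mathbb P''(A)}\le D(\mathbb P'|\mathbb P'')+\log2 .\tag{3}$$

## III. Network model and problem formulation

We study the network

$$\dot x_i=f(x_i)+G_i(x)+w_i(t),\qquad x_i\in\mathbb R^n,\tag{4}$$

where $G$ acts separately on each of the $n$ components. The bounded measurable disturbance $w$ can account for parameter mismatches. Fix $B>0$, and call a trajectory *admissible* if $\|x(t)\|\le B$ for all $t\ge0$. Our assumptions are the following.

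- **A1)** $g\in C^1$, $g(0)=0$, $0<g_-\le g'\le g_+$, and $|g'(s)-1|\le\Lambda|s|$ for all $s$.
- **A2)** The hypergraph is *cooperative*: for some $\theta\in(0,1]$, we have $g_+q^-_{ij}\le(1-\theta)\,g_-q^+_{ij}$ for all $j\ne i$.
- **A3)** On the box $\|u\|\le6B$, $f$ is $\rho$-Lipschitz and $\|f\|\le\rho B$, where $\rho>0$. Moreover, $\dot{\bar x}=f(\bar x)$ has a solution with $\|\bar x\|_\infty<B$.

The condition $g'(0)=1$ in A1 only normalizes the strengths. Assumption A2 holds with $\theta=1$ when every hyperedge has one head, whatever the number of tails. It also allows several heads, provided they are linked strongly enough by other hyperedges.

A constant is *structural* if it depends only on $g_-,g_+,\Lambda,\theta,B$. The letters $c,C$ denote positive structural constants that may change from line to line.

Each node $o$ in a set $\mathcal O$ supplies the output $y_o=x_o+v_o$, where $v$ is bounded measurable noise. As in [6], the observer is

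$$\dot{\hat x}_i=f(\hat x_i)+G_i(\hat x)+\sum_{o\in\mathcal O}L_{io}(y_o-\hat x_o).\tag{5}$$

*Observation problem.* Given $\gamma>0$, choose $\mathcal O$ and constant gains $L_{io}$ so that $e=x-\hat x$ satisfies

$$\|e(t)\|\le\max\big\{3e^{-t/\gamma}\|e(0)\|,\ \gamma\|w\|_\infty,\ 4\|v\|_\infty\big\},\qquad t\ge0,\tag{6}$$

whenever $x$ is admissible, $\|\hat x(0)\|\le B$, and $\max\{\gamma\|w\|_\infty,4\|v\|_\infty\}\le B$. Let $k_{\rm node}(\gamma)$ be the smallest possible $|\mathcal O|$.

We compare this with a much more permissive problem. Let $y=\Phi x$, for any matrix $\Phi$ with $nN$ columns. An *estimator* is any rule that computes $\hat x(t)$ from $y|_{[0,t]}$. It has *error gain* $\gamma$ if there is $\bar w>0$ such that

$$\limsup_{t\to\infty}\|e(t)\|\le\gamma\|w\|_\infty$$

for all admissible trajectories with $\|w\|_\infty\le\bar w$. Let $n\,k_{\rm any}(\gamma)$ be the least number of rows of $\Phi$ for which such an estimator exists. Clearly $k_{\rm any}\le k_{\rm node}$.

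Under A2, $Q$ generates a Markov chain, which we call *nominal*. Its law and expectation are $\mathbb P$ and $\mathbb E$. Write $P_t=e^{tQ}$, and let $p^i_t$ be the $i$-th row of $P_t$.

**Definition 1.** A set $A\subseteq\mathcal V$ is a *$\tau$-chamber* with centre $i$ if

$$\frac1\tau\int_0^\tau p^i_s(A)\,ds\ge\frac34 .$$

The largest number of pairwise disjoint $\tau$-chambers is $\nu(\tau)$.

*Remark 1.* The closed classes of the nominal chain are the root strongly connected components of the network, and each is a chamber. For large $\tau$, every chamber carries more than half of the stationary law of some closed class. Hence $\nu(\tau)$ eventually equals the number of root components. At finite $\tau$ it can be much larger. On a directed path with strength $\sigma$, any $\lceil4\sigma\tau\rceil$ consecutive nodes form a chamber, by Markov's inequality.

## IV. Convergence analysis

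Assumptions A1–A3 hold throughout this section. The error evolves according to a Markov generator that depends on the unknown state. Its rates may differ from the nominal ones by a constant factor, and the number of jumps is unbounded as the coupling grows. We show that the relative entropy of the two chains nevertheless stays bounded.

**Lemma 1.** *For $z,z'\in\mathbb R^N$ there is a generator $\tilde Q$, continuous in $(z,z')$, such that $G(z)-G(z')=\tilde Q(z-z')$ and*

$$\theta g_-\,q_{ij}\le\tilde q_{ij}\le\frac{g_+}{\theta}\,q_{ij}\quad(j\neq i),\qquad \sum_{j\ne i}\frac{(\tilde q_{ij}-q_{ij})^2}{q_{ij}}\le\frac{16\Lambda^2}{\theta^2}\big(\Gamma_i(z)+\Gamma_i(z')\big).$$

*Proof.* Let $d_\epsilon$ be the mean of $g'$ between $\ell_\epsilon(z)$ and $\ell_\epsilon(z')$. All sums over $\epsilon$ below run over $\mathcal E^{\star,i}$. Set $\tilde q_{ij}=\sum_\epsilon\sigma_\epsilon d_\epsilon(\alpha_{\epsilon j}-\beta_{\epsilon j})$. The identity follows from

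$$\ell_\epsilon(z)=\sum_{j\ne i}(\alpha_{\epsilon j}-\beta_{\epsilon j})(z_j-z_i).$$

By A2, $\theta q_{ij}^+\le q_{ij}\le q_{ij}^+$ and $\theta g_-q_{ij}^+\le\tilde q_{ij}\le g_+q_{ij}^+$. This gives the first bound, and also $q^+_{ij}+q^-_{ij}\le2q_{ij}/\theta$. The Cauchy–Schwarz inequality then yields

$$\sum_{j\ne i}\frac{(\tilde q_{ij}-q_{ij})^2}{q_{ij}}\le\frac4\theta\sum_\epsilon\sigma_\epsilon(d_\epsilon-1)^2,\qquad \sum_\epsilon\sigma_\epsilon\ell_\epsilon(z)^2\le\frac4\theta\,\Gamma_i(z).$$

Finally, $(d_\epsilon-1)^2\le\Lambda^2(\ell_\epsilon(z)^2+\ell_\epsilon(z')^2)$ by A1. ∎

Given $J$ and $h\ge0$, let $\langle h\rangle$ be the supremum of $\mathbb E\,Y(h)$ over all starting points in $\mathcal V\times J$.

**Lemma 2.** *Let $z,z':J\to\mathbb R^N$ have norm at most $6B$ and satisfy*

$$\dot z=G(z)+b,\qquad \dot z'=G(z')+b',$$

*where $b,b'$ are bounded and $\langle|b|\rangle,\langle|b'|\rangle\le200B$. Let $\tilde{\mathbb P}$ be the law of the backward chain whose generator is given by Lemma 1 at $(z(t),z'(t))$. There is a structural constant $H$ such that, from every starting point:*

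*(a) $D(\mathbb P|\tilde{\mathbb P})\le H$ and $D(\tilde{\mathbb P}|\mathbb P)\le H$;*

*(b) $\mathbb E\,Y(h)^2\le H\langle h\rangle^2$ and $\tilde{\mathbb E}\,Y(h)^2\le H\langle h\rangle^2$ for every bounded measurable $h\ge0$.*

*Proof. Step 1: $\langle\Gamma(z)\rangle\le C$.* Fix a node $i$ and a time, and write $\Delta_j=z_j-z_i$. Lemma 1, applied to the pair $(z,0)$, gives

$$G_i(z)=\sum_{j\ne i}q_{ij}r_j\Delta_j,\qquad c\le r_j\le C,\qquad \sum_{j\ne i}q_{ij}(r_j-1)^2\le C\,\Gamma_i(z).$$

Let $\psi(s)=e^s-1-s$, which satisfies $\psi(s)\ge s^2/(2+|s|)$. For $\lambda\ge1$,

$$e^{\lambda\Delta_j}-1-\lambda r_j\Delta_j=r_j\,\psi(\lambda\Delta_j-\log r_j)-(r_j\log r_j-r_j+1).$$

The argument $s$ of $\psi$ obeys $2+|s|\le C\lambda$ and $s^2\ge\frac12\lambda^2\Delta_j^2-(\log r_j)^2$. The right-hand side is therefore at least $c\lambda\Delta_j^2-C(r_j-1)^2$, with constants independent of $\lambda$. Multiplying by $q_{ij}$ and summing, we obtain

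$$\sum_{j\ne i}q_{ij}(e^{\lambda\Delta_j}-1)-\lambda G_i(z)\ge(c\lambda-C)\Gamma_i(z)\ge\Gamma_i(z)$$

for a large structural $\lambda$. Thus $u_i=e^{\lambda z_i}$ satisfies $(Qu-\dot u)_i\ge u_i(\Gamma_i(z)-\lambda b_i)$. Formula (1) for the nominal chain gives

$$\langle\Gamma(z)\rangle\le e^{12\lambda B}(1+200\lambda B).$$

The same bound holds for $z'$. By (2) and Lemma 1, $D(\mathbb P|\tilde{\mathbb P})\le C$ from every starting point.

*Step 2: moments.* Let $a>\langle h\rangle$. From every starting point, $\mathbb P(Y(h)\le2a)\ge1/2$. By (3) and Step 1, $\tilde{\mathbb P}(Y(h)\le2a)\ge c$. Apply the strong Markov property at the times when the running integral reaches $2a,4a,\dots$. Under either law, the probability that $Y(h)>2al$ is then at most $(1-c)^l$ for every integer $l\ge1$. This proves (b).

*Step 3: the reverse entropy.* Apply (b) to $h=\Gamma(z)+\Gamma(z')$. By Step 1, $\tilde{\mathbb E}\,Y(h)\le C$. Then (2) and Lemma 1 give $D(\tilde{\mathbb P}|\mathbb P)\le C$. ∎

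We now define the gains. Let $T>0$, and let $\mathcal Z\subseteq\mathcal V$ be the set of nodes that receive a correction. A map $\pi:\mathcal Z\to\mathcal O$ assigns one sensor to each of them. With $\zeta$ the hitting time of $\mathcal Z$ by the nominal chain, put

$$\varphi_i=\mathbb E_i\,e^{-\zeta/T},\qquad \kappa=T^{-1}\varphi-Q\varphi .$$

Then $\kappa=0$ outside $\mathcal Z$. On $\mathcal Z$, the function $\varphi$ attains its maximum value $1$, so $\kappa>0$ there. For a constant $\eta>0$, set

$$L_{j\pi(j)}=\eta\,\kappa_jI_n\quad(j\in\mathcal Z),\qquad L_{jo}=0\ \text{ otherwise}.\tag{7}$$

**Theorem 1.** *Under A1–A3, there are structural constants $\delta,\eta\in(0,1]$ and $C_0$ with the following property. If*

- *H1) $\|p_T^j-p_T^{\pi(j)}\|_1\le13\delta$ for all $j\in\mathcal Z$;*
- *H2) $\mathbb P_i(\zeta\le T)\ge1/4$ for all $i\in\mathcal V$;*
- *H3) $C_0T\le\gamma\le1/(2\rho)$;*

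*then observer (5) with gains (7) solves the observation problem.*

*Proof.* Put $W=23T$ and $R=\max\{\gamma\|w\|_\infty,4\|v\|_\infty\}\le B$. We will choose $c_*\le\eta/16$ and take $C_0=46/c_*$. By H3,

$$W\rho\le c_*/4,\qquad W\|w\|_\infty\le c_*R/2 .\tag{8}$$

We work up to the first time at which $\|\hat x\|=6B$, and show at the end that this time is infinite.

*Step 1: the accumulated gain.* Let $K_s=\int_0^s\kappa_{X_{s'}}ds'$. By H2, $1/(4e)\le\varphi\le1$. Formula (1) applied to $\varphi$ gives

$$\frac{s}{4eT}-1\le\mathbb E_iK_s\le\frac sT+1 .$$

In particular, $\mathbb E_iK_W\le24$ and $\mathbb E_iK_{22T}\ge1$.

Fix an interval $J=[t_0,t]$ of length at most $W$, and one of the $n$ components. Lemma 2 applies to this component of $x$ and $\hat x$. Indeed, by (8), $f$ and $w$ contribute at most $B$ to the integrated forcing, and the correction contributes at most $24\cdot8B$. Hence $\tilde{\mathbb E}\,Y(\kappa)^2\le C$ from every starting point.

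If $J$ has length $W$, the Paley–Zygmund inequality and Lemma 2(b) give $\mathbb P(K_{22T}\ge1/2)\ge c$ for the chain started at any $(i,t)$. By (3),

$$\tilde{\mathbb E}\,K_{22T}\ge c_0\tag{9}$$

for a structural $c_0\in(0,1]$. None of these constants depends on $\delta$, $\eta$ or $c_*$.

*Step 2: the error equation.* Let $M=\max\{\sup_J\|e\|,R\}$. We may assume $M>0$. Let $\bar e$ and $\bar v$ be the chosen components of $e/M$ and $v/M$. By Lemma 1,

$$\dot{\bar e}_j=(\tilde Q\bar e)_j-\eta\kappa_j\big(\bar e_{\pi(j)}+\bar v_{\pi(j)}\big)+r_j,\tag{10}$$

where the middle term is absent outside $\mathcal Z$. Here $|\bar e_j|\le1$ and $|\bar v_o|\le1/4$. The remainder $r$ comes from $f$ and $w$, and (8) gives $W|r_j|\le c_*$.

Put $u=1-\bar e$, with entries in $[0,2]$. By (1) and Step 1, there is a structural $C_1$ such that

$$\big|u_j(t')-\tilde{\mathbb E}\,u_{X_\xi}(t'-\xi)\big|\le C_1\eta\tag{11}$$

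for every starting point $(j,t')$ and every stopping time $\xi\le t'-t_0$.

Let $\omega(p)=(H+\log2)/\log(1/p)$. By Lemma 2(a) and (3), an event of probability at most $p<1$ under one of $\mathbb P,\tilde{\mathbb P}$ has probability at most $\omega(p)$ under the other. Choose, in this order:

- $p_1\in(0,1)$ with $\omega(p_1)\le1/8$, and $\delta=p_1/13$;
- $\delta_1\in(0,1/32]$ with $\omega(16\delta_1)\le p_1/2$;
- $\eta$ with $C_1\eta\le\delta_1$, to be decreased in Step 4.

*Step 3: a nearly maximal error is seen by the sensor.* Let $J$ have length $W$. We claim that, for $j\in\mathcal Z$ and $t'\in[t-22T,t]$,

$$u_j(t')\le\delta_1\quad\Longrightarrow\quad\bar e_{\pi(j)}(t')+\bar v_{\pi(j)}(t')\ge1/4 .\tag{12}$$

Consider the event $F=\{u_{X_T}(t'-T)>1/8\}$. For the chain started at $(j,t')$, (11) and Markov's inequality give $\tilde{\mathbb P}(F)\le16\delta_1$. Therefore $\mathbb P(F)\le p_1/2$.

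For the chain started at $(\pi(j),t')$, H1 now gives $\mathbb P(F)\le p_1/2+13\delta/2=p_1$. Therefore $\tilde{\mathbb P}(F)\le1/8$. Using (11) again,

$$u_{\pi(j)}(t')\le\tfrac18+2\cdot\tfrac18+\delta_1\le\tfrac12 ,$$

which proves (12).

*Step 4: contraction.* Set $c_*=\eta c_0/16$, and suppose that $u_i(t)<c_*$ for some $i$. Start the chain at $(i,t)$, and let

$$\xi=\inf\{s\in[0,22T]:u_{X_s}(t-s)>\delta_1\},\qquad\inf\emptyset=\infty .$$

Applying (11) at $\min\{\xi,22T\}$ gives $\tilde{\mathbb P}(\xi<\infty)\le(1+C_1)\eta/\delta_1$. By the Cauchy–Schwarz inequality,

$$\tilde{\mathbb E}\big[K_{22T}\mathbf 1_{\xi<\infty}\big]\le C\sqrt\eta .$$

The innovation $\bar e_{\pi(j)}+\bar v_{\pi(j)}$ is always at least $-5/4$. On the event $\xi=\infty$, it is at least $1/4$ whenever the chain is in $\mathcal Z$, by (12). Now use (1) on $[0,22T]$, together with (9), (10) and $u\ge0$:

$$u_i(t)\ge\eta\Big(\frac{c_0}4-\frac32C\sqrt\eta\Big)-c_* .$$

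For a small structural $\eta$, the right-hand side is at least $\eta c_0/8-c_*=c_*$. This is a contradiction.

The same argument applies to $-\bar e$ and to every component. Hence

$$\|e(t)\|\le(1-c_*)\max\Big\{\sup_{[t-W,t]}\|e\|,\ R\Big\},\qquad t\ge W.\tag{13}$$

*Step 5: iteration.* On $J=[0,t]$ with $t\le W$, (11) gives $\sup_J\|e\|\le\|e(0)\|+M/2$. Thus $\sup_J\|e\|\le\max\{2\|e(0)\|,R\}$. Applying (13) on successive intervals of length $W$, we get

$$\|e(t)\|\le\max\big\{2(1-c_*)^{\lfloor t/W\rfloor}\|e(0)\|,\ R\big\}.$$

So $\|e\|\le4B$ and $\|\hat x\|\le5B$, and the observer never reaches norm $6B$. Since $c_*\le1/16$ and $c_*/W\ge1/\gamma$, (6) follows. ∎

*Remark 2.* Hypotheses H1 and H2 involve only the constant matrix $Q$, so nothing has to be checked along trajectories. By (6), measurement noise is amplified by at most a factor $4$ at every node, whatever the size of the network.

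## V. Design of the observer

It remains to satisfy H1 and H2 with few sensors. The algorithm looks for *settled* nodes, from which the first part of the walk reveals little about its position much later. Each settled node defines a chamber, and one sensor is used for each member of a maximal disjoint family of these chambers.

**Algorithm 1** (observer design).

*Input:* $Q$, a time $\tau>0$, and the constants $\delta,\eta$ of Theorem 1.

1. Set $S=2\tau$, $m=\lceil4\delta^{-2}\log N\rceil$ and $T=mS$. Let $\mathcal G$ be the grid that divides $[0,\tau]$ into $1+\lceil\tau\|Q\|/\delta\rceil$ equal parts.
2. Call $i$ *settled* if $\mathbb E_i\|p^{X_S}_{T-S}-p^i_T\|_1\le\delta$.
3. For each settled $i$, form $A_i=\{j:\|p^j_T-p^i_{T+s}\|_1\le5\delta\text{ for some }s\in\mathcal G\}$.
4. Greedily choose a maximal set $\mathcal I$ of settled nodes whose sets $A_i$ are pairwise disjoint.
5. For each $i\in\mathcal I$, pick $o(i)$ with $\|p_T^{o(i)}-p^i_{T+\tau}\|_1\le\delta$. Set $\mathcal O=\{o(i):i\in\mathcal I\}$.
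6. Put $j$ in $\mathcal Z$ if $\|p^j_T-p^o_T\|_1\le13\delta$ for some $o\in\mathcal O$, and let $\pi(j)$ be such an $o$.

*Output:* $\mathcal O$ and the gains (7).

**Theorem 2.** *Under A2, Algorithm 1 is well defined, its output satisfies H1 and H2, and $|\mathcal O|\le\nu(\tau)$.*

*Proof.* We repeatedly use that right multiplication by $P_s$ does not increase the $\ell^1$ norm of a row vector.

*Step 1: settled nodes are reached quickly.* The quantity

$$d_t(j)=\mathbb E_j\|p_t^{X_S}-p^j_{t+S}\|_1$$

is nonincreasing in $t$, and $j$ is settled exactly when $d_{T-S}(j)\le\delta$. From any starting node, the probability vectors $\mu_l=p_{T-lS}^{X_{lS}}$, $0\le l\le m$, form a martingale. Let $\mathrm{Ent}$ denote Shannon entropy. The martingale property and the inequalities of Pinsker and Jensen give

$$\mathbb E\big[\mathrm{Ent}(\mu_l)-\mathrm{Ent}(\mu_{l+1})\big]=\mathbb E\,D(\mu_{l+1}|\mu_l)\ge\tfrac12\mathbb E\,d_{T-(l+1)S}(X_{lS})^2\ge\tfrac12\mathbb E\,d_{T-S}(X_{lS})^2 .$$

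The left-hand sides sum to at most $\log N$. Hence the probability that none of $X_0,X_S,\dots,X_{T-S}$ is settled is at most $2\log N/(m\delta^2)\le1/2$.

*Step 2: the sets $A_i$ are chambers.* Let $i$ be settled and $0\le s\le S$. Conditioning on $X_s$ gives $\mathbb E_i\|p_{T-s}^{X_s}-p_T^i\|_1\le\delta$. Multiplying by $P_s$, we obtain

$$\mathbb E_i\|p_T^{X_s}-p^i_{T+s}\|_1\le\delta .\tag{14}$$

Taking $s=\tau$ shows that $o(i)$ exists.

For $s\le\tau$, the distance in (14) is at most $4\delta$ with probability at least $3/4$. Moving $s$ to the nearest grid point changes $p^i_{T+s}$ by at most $\delta$. So $p_s^i(A_i)\ge3/4$, and $A_i$ is a $\tau$-chamber. It follows that $|\mathcal O|\le|\mathcal I|\le\nu(\tau)$.

*Step 3: settled nodes lead to $\mathcal Z$.* Let $i$ be settled. By maximality, $A_i$ meets $A_{i'}$ for some $i'\in\mathcal I$. Thus

$$\|p^i_{T+s}-p^{i'}_{T+s'}\|_1\le10\delta\quad\text{for some } s,s'\in[0,\tau].$$

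Multiply by $P_{\tau-s'}$, and put $s''=s+\tau-s'\in[0,S]$. This gives $\|p^i_{T+s''}-p_T^{o(i')}\|_1\le11\delta$. By (14) and Markov's inequality, $\mathbb P_i(X_{s''}\in\mathcal Z)\ge1/2$.

Together with Step 1 and the Markov property, this proves H2. Hypothesis H1 holds by construction. ∎

*Remark 3.* The algorithm needs $O(|\mathcal G|)$ matrix exponentials, $O(N^2|\mathcal G|)$ operations on their rows, and one linear solve for $\varphi$.

## VI. The number of sensors

The following lower bound does not use cooperativity.

**Lemma 3.** *Assume A1 and A3. Let $U\subseteq\mathbb R^N$ be a subspace on which $\|Qu\|\le a\|u\|$. If $\gamma(\rho+a)<1$, then $k_{\rm any}(\gamma)\ge\dim U$.*

*Proof.* Suppose that $\Phi$ has fewer than $n\dim U$ rows. Then $\Phi u=0$ for some $u\in U\otimes\mathbb R^n$ with $\|u\|=1$. Take $\bar x$ from A3. For small $h>0$, the curves $x_i^\pm(t)=\bar x(t)\pm hu_i$ are admissible solutions of (4), with disturbances

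$$w_i^\pm=f(\bar x)-f(\bar x\pm hu_i)-G_i(\pm hu).$$

By A1 and A3, $\|w^\pm\|_\infty\le h(\rho+a)+O(h^2)$. The two trajectories have the same output and stay at distance $2h$. Any estimator therefore has $\limsup\|e\|\ge h$ on one of them. An error gain $\gamma$ would force $h\le\gamma h(\rho+a)+O(h^2)$, which fails as $h\to0$. ∎

**Theorem 3.** *Under A1–A3, there is a structural constant $C_\star$ such that, for all $0<\gamma\le1/(2\rho)$,*

$$\nu(9\gamma)\le k_{\rm any}(\gamma)\le k_{\rm node}(\gamma)\le\nu\Big(\frac{\gamma}{C_\star\log N}\Big).$$

*The upper bound is achieved by Algorithm 1.*

*Proof.* For the upper bound, run Algorithm 1 with $\tau=\gamma/(C_\star\log N)$. If $C_\star$ is large enough, then $C_0T\le\gamma$, and Theorems 1 and 2 apply.

For the lower bound, take any $\tau>0$ and disjoint $\tau$-chambers $A_1,\dots,A_k$, with $k=\nu(\tau)$. For $a\in\mathbb R^k$, define

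$$z=\sum_la_l\mathbf 1_{A_l},\qquad u=\frac1\tau\int_0^\tau P_sz\,ds .$$

Let $i$ be the centre of a chamber for which $|a_l|=\|a\|$. Then $|u_i|\ge(\frac34-\frac14)\|a\|$. Also $Qu=(P_\tau z-z)/\tau$, so $\|Qu\|\le2\|a\|/\tau$. The vectors $u$ therefore form a subspace $U$ with

$$\dim U=\nu(\tau),\qquad\|Qu\|\le\frac4\tau\|u\|\quad(u\in U).\tag{15}$$

Take $\tau=9\gamma$ and apply Lemma 3, noting that $\frac12+\frac49<1$. ∎

**Corollary 1.** *Assume A1–A3. Suppose that some estimator achieves an error gain $\gamma\le1/(2\rho)$ from $nk$ scalar linear measurements. Then observer (5), with constant gains and at most $k$ measured nodes, satisfies (6):*

*(a) with the same $\gamma$, on the network whose strengths are all multiplied by $9C_\star\log N$;*

*(b) with $\gamma'=9C_\star\gamma\log N$, on the original network, provided $\gamma'\le1/(2\rho)$.*

*Proof.* Theorem 3 gives $\nu(9\gamma)\le k$. Multiplying all strengths by $\lambda$ preserves A2 and turns $\nu(\tau)$ into $\nu(\lambda\tau)$. In both cases, the upper bound of Theorem 3 is therefore $\nu(9\gamma)$. ∎

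**Corollary 2.** *Assume A1–A3 and $\gamma\le1/(2\rho)$. If $Q$ is symmetric, then $k_{\rm node}(\gamma)$ is at most the number of eigenvalues of $-Q$, counted with multiplicity, that do not exceed $C(\log N)^2/\gamma$.*

*Proof.* It suffices to show that $-Q$ has at least $\nu(\tau)$ eigenvalues in $[0,4\log(4N)/\tau]$. Otherwise, the space $U$ in (15) contains a vector $u$ with $\|u\|=1$ that is orthogonal to all the corresponding eigenvectors. Then

$$\|P_{\tau/8}u\|<(4N)^{-1/2}\|u\|_2\le\tfrac12 .$$

But $\|u-P_{\tau/8}u\|\le\frac\tau8\|Qu\|\le\frac12$, which contradicts $\|u\|=1$. ∎

## VII. Observing without cooperativity

By Corollary 2, one sensor suffices for a symmetric cooperative network whose spectral gap exceeds $C(\log N)^2/\gamma$. The negative edges created by hyperedges with two heads can destroy this property.

**Theorem 4.** *Let $r\ge1$ be an integer, let $N_0$ be a positive multiple of $12^r$, and let $\sigma>0$. There is a hypergraph with $N_0\le N\le2N_0$ nodes such that:*

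*(a) its degrees are bounded by an absolute constant, and each hyperedge has at most three nodes, uniform weights, and strength $\sigma$ or $2\sigma$;*

*(b) $-Q$ is symmetric and positive semidefinite, and its second smallest eigenvalue is at least an absolute constant times $\sigma$;*

*(c) under A1 and A3, $k_{\rm any}(\gamma)\ge N_0/12^r$ whenever $\gamma\le1/(2\rho)$ and $\sigma\gamma<3^r/12$.*

*Proof.* There are 3-regular graphs of every even order at least $4$ whose Laplacian gap is bounded below by an absolute constant; see [17]. Take one on $N_0$ base nodes, with each edge acting in both directions with strength $\sigma$. Split the base nodes into blocks of size $12^r$. Make each block the set of leaves of a complete 12-ary tree of height $r$.

Group the children of each internal node $p$ into six ordered pairs $(j,l)$. For each pair, add two hyperedges:

- tail $j$ and heads $\{p,l\}$, with strength $\sigma$;
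- tails $\{p,l\}$ and head $j$, with strength $2\sigma$.

This gives (a). Together, the two hyperedges add to $-Q$ the symmetric matrix of the quadratic form $\frac\sigma2(z_p-2z_j+z_l)^2$.

For (b), let $z$ have mean zero on the base, and let $z^{(h)}$ be its restriction to height $h$. Let $R_h^2$ be the sum of $(z_p-2z_j+z_l)^2$ over the pairs whose parent is at height $h$. Average the identity

$$z_p=(2z_j-z_l)+(z_p-2z_j+z_l)$$

over the six pairs below $p$. The Cauchy–Schwarz inequality gives

$$\|z^{(h)}\|_2\le\sqrt{5/6}\,\|z^{(h-1)}\|_2+R_h .$$

Summing this geometric recursion and using the gap of the base graph, we obtain

$$\|z\|_2^2\le C\Big(\|z^{(0)}\|_2^2+\sum_hR_h^2\Big)\le-\frac C\sigma\,z^{\rm T}Qz$$

with absolute constants. This holds on a subspace of codimension one, which proves (b).

For (c), assign arbitrary values to the roots of the trees. Extend them downwards by $u_j=u_p/3$ and $u_l=-u_p/3$. These vectors form a space of dimension $N_0/12^r$. Every expression $u_p-2u_j+u_l$ vanishes, so only the base edges contribute to $Qu$. Hence $\|Qu\|\le6\sigma3^{-r}\|u\|$, and Lemma 3 applies. ∎

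*Remark 4.* Let $\sigma\gamma$ be a large constant times $(\log N)^2$, and take the least $r$ allowed in (c). Since $2\log_312<5$, every estimator needs $\Omega(N/(\log N)^5)$ sensors. A symmetric cooperative network with the same spectral gap needs one.

## VIII. Application to opinion dynamics

The opinion model considered in [6] has $n=1$, $f(x)=-x+2\tanh x$, and

$$g(z)=0.2z+0.3\big((z+2)\tanh(z+2)-(z-2)\tanh(z-2)\big).$$

The derivative of $s\tanh s$ is odd, lies in $[0,3/2]$ for $s\ge0$, and exceeds $0.99$ for $s\ge4$. Hence $0.04\le g'\le1.1$. Since $g''$ is bounded, A1 holds once the factor $g'(0)$ is absorbed in the strengths. Assumption A3 holds with $B=3$, $\rho=6$ and $\bar x=0$.

Suppose that the hypergraph is cooperative. By Lemma 1, the coupling cannot raise the largest opinion or lower the smallest. Since $f$ is odd and $f(3)<-1$, the box $[-3,3]^N$ is invariant when $\|w\|_\infty\le1$. Theorem 3 then applies with $\gamma=1/12$. Measuring at most $\nu(c/\log N)$ agents gives (6) for all initial opinions and initial estimates in this box. A chamber here is an echo chamber: a group to which, over the given time span, most of the influence on some agent can be traced.

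The saving can be large. Let $Q$ be symmetric, and let $k$ agents be measured. The condition of [6, Theorem 2], applied to the whole network at $x=0$, requires the symmetric part of the error Jacobian to be negative definite. Evaluate its quadratic form on the indicator of the unmeasured agents. The gain terms vanish and $f'(0)=1$, so the condition requires

$$N-k+\mathbf 1_{\mathcal O}^{\rm T}Q\mathbf 1_{\mathcal O}<0,\qquad\text{and hence}\qquad k>\frac N{1+\max_i|Q_{ii}|}.$$

On a bounded-degree expander with strengths $C(\log N)^2$, this means $\Omega(N/(\log N)^2)$ agents. By Corollary 2, the same observer structure works with a single agent.

## IX. Conclusions

For cooperative hyperdiffusive networks satisfying A1–A3, the number of disjoint chambers determines how many sensors are needed for an error gain $\gamma\le1/(2\rho)$, up to a logarithmic change of time scale. Within this factor, neither aggregated measurements nor more elaborate estimators improve on a constant-gain observer in which each node uses at most one sensor.

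Several limits remain. The logarithmic factor concerns the coupling strength or the error gain, and is not an approximation ratio for the number of sensors at fixed parameters. We do not know whether it can be removed. The structural constants produced by the proof are very large for nonlinear $g$, so the result is a scaling law and would need numerical tuning in practice. Measured nodes must supply their full state. Finally, Theorem 4 rules out the spectral bound for general hypergraphs with several heads, and the quantity that should replace $\nu$ there is still unknown.
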